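\documentclass[fleqn,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\textsc{How many trials are needed to detect a high-order dependence pattern with delay?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
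\maketitle

\begin{abstract}
The GAUE test of Chevallier and Lalo\"e detects dependence between $L$ spike trains by counting their coincidences within a delay $\delta$. We determine how far it can be improved when any $L-1$ of the trains are independent Poisson processes, so that no test on fewer neurons can succeed. The trains have a common rate $\lambda$. The rate, the delay and the window are fixed, and $L\to\infty$. Put $\mu=\lambda\delta$. If $\mu>\log 2$, such a dependence changes the expected count and the probability of a coincidence by a factor tending to one. If $\mu<\log2$, the attainable factors range asymptotically from $0$ to $1/(1-e^{-\mu})$. In this second regime, detecting a fixed relative change in the probability of a coincidence takes of order $(e^{\mu}-1)^{-L}/L$ trials. No test can do with fewer, and an alternating count of near misses attains this order, on samples that typically contain no coincidence at all. The GAUE test needs of order $(1+1/\mu)^L/L$ trials. For a fixed relative change in the expected count, the optimal growth factor per neuron lies between two explicit constants, both equal to $1/\mu-1+\log2+O(\mu)$. The lower bound for the probability of a coincidence extends to $k$-wise independent trains for every $k$.
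\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Coordinated activity in a group of neurons is commonly sought by counting the occasions on which all of them fire at nearly the same time. The Unitary Events method \citep{Grun2002} does this after binning the spike trains, and the multiple shift count \citep{Grun1999} recovers the coincidences that binning splits. For two Poisson trains in continuous time, \citet{MTGAUE} based a Gaussian test on the delayed coincidence count. \citet{CL} extended it to any number $L$ of neurons, under the name GAUE. They prove that its level is asymptotically correct and study its power by simulation.

A test on $L$ neurons is indispensable when the neurons are dependent although any $L-1$ of them are independent. Every dependent group contains a subgroup of this kind, namely any minimal dependent one. How much can such a dependence change the coincidence count? How many trials does the best test need to detect the change? Is GAUE close to the best, or would it be with a permutation calibration, the continuation suggested by \citet{CL}?

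The closest statistical work we know is that of \citet{Tchouanti}. For two neurons, they give numbers of trials that suffice for the permutation test of \citet{Albert} in injection and Hawkes models. On the probabilistic side, the extreme probabilities that $k$-wise independent bits all equal one have been studied by \citet{Peled}, \citet{BGP} and \citet{Berend}. Their results describe a single clipped bin. The problem of testing $k$-wise independence \citep{OZ} is a different one, since here $k$-wise independence holds under both hypotheses. We know of no lower bound for delayed coincidences of $L$ neurons that applies to all tests.

We answer the three questions for large $L$ and a common firing rate. In the regime where the count can be changed, GAUE needs exponentially more trials than the best test. No calibration of the count closes the gap, because the best test for the probability of a coincidence concludes long before the first coincidence occurs.

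The main step is the construction of dependent Poisson processes that reweight almost all coincidences, wherever they fall in time, while staying as close to independence as possible. We combine it with the classical two-point method \citep[Chapter 2]{Tsybakov}. The matching tests use centred products in the manner of \citet{Lancaster}. Their alternating weights recall those used by \citet{GT} to extrapolate to unseen events.

Section \ref{sec:notions} describes the alternatives and recalls the GAUE test. Section \ref{sec:study} states the bounds and defines the optimal test. Section \ref{sec:illus} compares them with the performance of GAUE. The proofs are collected in Section \ref{sec:proofs}, after the conclusion.

\section{Notions of dependence and the GAUE test}\label{sec:notions}

\subsection{Two measures of dependence}

A trial consists of point processes $N_1,\dots,N_L$ on $(0,T]$, and a sample consists of $M$ independent trials with the same law. For $0<\delta<T/2$, the delayed coincidence count is
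\[
X=\#\Big\{(x_1,\dots,x_L)\in N_1\times\dots\times N_L:\ \max_l x_l-\min_l x_l\le\delta\Big\}.
\]
The following assumption is in force throughout.

\begin{assumption}\label{A1}
Each $N_l$ is a homogeneous Poisson process of rate $\lambda>0$. The parameters $\lambda,\delta,T$ are fixed and $L\to\infty$.
\end{assumption}

We write
\[
\mu=\lambda\delta,\qquad q=e^{-\mu},\qquad p=1-q,\qquad r=p/q=e^\mu-1,
\]
and $Z$ denotes a Poisson variable of mean $\mu$. Thus $p$ is the probability that a neuron fires in a given interval of length $\delta$.

Let $P_0$ be the law of a trial under independence. For $1\le k\le L-1$, let $\cP_k$ be the set of laws satisfying \ref{A1} under which any $k$ trains are independent. The class $\cP_1$ allows every dependence, $\cP_2$ allows those invisible to pairs, and $\cP_{L-1}$ allows those invisible to every proper subgroup.

Under $P_0$,
\begin{equation}\label{eq:null}
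m_0:=\E_0X=\mu^L\Big(1+L\,\frac{T-\delta}{\delta}\Big),\qquad
\pi_0:=P_0(X\ge1)\sim\lambda(T-\delta)\,q\,L\,p^{L-1}.
\end{equation}
The first formula is from \citet[Theorem 3.1 and Proposition 3.1]{CL}. The second is proved in Lemma \ref{lem:grid}. We measure the effect of a law $P$ by the \emph{frequency ratio} and the \emph{count ratio},
\[
F(P)=\frac{P(X\ge1)}{\pi_0},\qquad R(P)=\frac{\E_PX}{m_0}.
\]

\begin{rem}\label{rem:parity}
The usual parity construction gives simple elements of $\cP_{L-1}$. Suppose $r\le1$, fix an interval $W$ of length $\delta$, and let $D$ be the number of neurons silent in $W$. Then $1\pm(-r)^D$ is the density with respect to $P_0$ of a law in $\cP_{L-1}$. However, this law changes the expected count by only $\mu^L=O(m_0/L)$. A fixed relative change calls for of order $L$ overlapping intervals, and the density must remain nonnegative when their contributions are added.
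\end{rem}

\subsection{Original GAUE test}

Let $\bar m$ be the average of $X$ over the sample and let $\hat\lambda_l$ be the empirical rate of neuron $l$. For independent Poisson trains, the mean and the variance of $X$ are polynomials in the $L$ rates, with nonnegative coefficients and degree less than $2L$ \citep[Theorem 3.1]{CL}. Let $\hat m_0$ and $\hat v$ be their values at the $\hat\lambda_l$. The GAUE test of level $\alpha$ rejects independence when
\begin{equation}\label{eq:gaue}
\sqrt M\,\frac{|\bar m-\hat m_0|}{\hat\sigma}>z_{1-\alpha/2},\qquad
\hat\sigma^2=\hat v-\frac{\hat m_0^2}{T}\sum_l\hat\lambda_l^{-1},
\end{equation}
where $z_{1-\alpha/2}$ is the standard Gaussian quantile.

\section{Study of the number of trials}\label{sec:study}

Fix $\varepsilon\in(0,1)$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. Our alternatives are
\[
\cF_k^\pm=\{P\in\cP_k:\ \pm(F(P)-1)\ge\varepsilon\},\qquad
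\cR_k^\pm=\{P\in\cP_k:\ \pm(R(P)-1)\ge\varepsilon\}.
\]
The sign $+$ describes an excess of coincidences and the sign $-$ a lack. For a class $\mathcal A$, let $M^*(\mathcal A)$ be the smallest $M$ for which some test has false positive rate at most $\alpha$ under $P_0$ and false negative rate at most $\beta$ under every $P\in\mathcal A$. The test may use all spike times and may know $\lambda$.

Constants $c,C>0$ may depend on the fixed parameters, but never on $L,k,M$ or $P$. The symbol $\asymp$ means equality up to such constants. Most of the results use one more assumption.

\begin{assumption}\label{A2}
$\mu<\log2$, or equivalently $r<1$.
\end{assumption}

For $\delta=10$\,ms, this allows rates up to $69$\,Hz.

\subsection{Asymptotic properties}

The first theorem gives the possible size of an effect and explains Assumption \ref{A2}.

\begin{thm}\label{thm:range}
Let $\Phi$ be either $F$ or $R$.
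\begin{enumerate}
\item If $\mu<\log2$, then $\inf_{\cP_{L-1}}\Phi\to0$ and $\sup_{\cP_{L-1}}\Phi\to1/(1-e^{-\mu})$.
\item If $\mu>\log2$, then $\sup_{\cP_{L-1}}|\Phi-1|\to0$.
\end{enumerate}
\end{thm}

Intermediate values are attained by taking mixtures. The second part shows that, for $\mu>\log 2$, the formula of Chevallier and Lalo\"e for the mean stays asymptotically valid under $(L-1)$-wise independence. For one clipped bin, the range $[0,1/p]$ when $p\le1/2$ is known; see \citet[Proposition 26]{BGP} and \citet[Corollary 2.4]{Berend}. Theorem \ref{thm:range} shows that the same range is obtained in continuous time, and even when coincidences are counted with multiplicity.

We now come to the main result. Put
\[
M_k=\frac{\mathbb P(\mathrm{Bin}(L,q)>k)}{L\,p^L},\qquad\text{so that}\qquad
M_{L-1}=\frac{1}{L\,(e^\mu-1)^{L}}.
\]

\begin{thm}\label{thm:main}
Assume \ref{A2}. For all large $L$ and all $1\le k\le L-1$:
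\begin{enumerate}
\item for each sign, $M^*(\cF_k^\pm\cap\cR_k^\pm)\ge c\,M_k$;
\item if $k\le qL$ or $k=L-1$, then $M^*(\cF_k^+\cup\cF_k^-)\le C\,M_k$;
\item in all cases, $M^*(\cF_k^+)\le C\,L\,M_k$.
\end{enumerate}
In particular, $M^*(\cF_{L-1}^\pm)\asymp(e^\mu-1)^{-L}/L$.
\end{thm}

There is a transition at $k/L=e^{-\mu}$. Below it, $M_k\asymp1/\pi_0$, which is the waiting time for a coincidence under independence. This covers the unrestricted alternative $k=1$. When $k/L$ has a limit above $e^{-\mu}$, an excess can be detected exponentially sooner.

The lower bound also applies to the count ratio, for which a better one is available. Put $\zeta=\mu/(1+\sqrt q)$ and
\begin{align*}
\ell_-&=\E\log(1+Z), &
\gamma_-&=\frac{e^{\ell_-}}{\mu+e^\mu(\E\sqrt Z)^2},\\
\ell_+&=\frac{\E[(Z-\zeta)\log(Z-\zeta);\,Z\ge1]}{\mu\sqrt q}, &
\gamma_+&=\frac{\sqrt q\,e^{\ell_+}}{\mu}.
\end{align*}

\begin{thm}\label{thm:mean}
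Assume \ref{A2}, and let $\mathcal A$ be $\cR_{L-1}^+$, $\cR_{L-1}^-$ or their union. Then
\[
\gamma_-\le\liminf_{L\to\infty}M^*(\mathcal A)^{1/L}\le\limsup_{L\to\infty}M^*(\mathcal A)^{1/L}\le\gamma_+\le\frac1\mu .
\]
As $\mu\to0$, both $\gamma_-$ and $\gamma_+$ equal $1/\mu-1+\log2+O(\mu)$.
\end{thm}

\subsection{Alternating test}

For an integer $J$, put $h=(T-\delta)/J$ and, for $0\le j<J$,
\[
Q_j=(jh,\,jh+h],\qquad I_j=(jh,\,jh+h+\delta],\qquad I_j'=I_j\setminus Q_j .
\]
For a function $w$ on the nonnegative integers, define
\begin{equation}\label{eq:G}
G[w]=\sum_{j=0}^{J-1}\prod_{l=1}^Lw(N_l(I_j))-\sum_{j=0}^{J-2}\prod_{l=1}^Lw(N_l(I'_j)),
\end{equation}
where $N_l(I)$ is the number of spikes of neuron $l$ in $I$. Let $\id(n)=n$ and $\xi(n)=\one_{n\ge1}$. On a fine grid, $G[\id]$ approximates $X$ and $G[\xi]$ approximates $\one_{X\ge1}$. The test uses a centred version of $G[\xi]$.

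\begin{defin}[The alternating test]\label{def:test}
Take $J=\nu L$ for a fixed integer $\nu$. Let $\hat\lambda$ be the empirical rate of neuron $1$ over the first $L^3$ trials, and put
\[
\hat p=1-e^{-\hat\lambda\delta},\qquad \hat\pi=\hat\lambda(T-\delta)(1-\hat p)L\hat p^{L-1}.
\]
Let $\bar U$ be the average of $U=G[\xi-\hat p]$ over the remaining trials. Reject independence when $|\bar U|>\varepsilon\hat\pi/2$.
\end{defin}

For $\nu$ large enough, this test attains the bound $CM_{L-1}$ of Theorem \ref{thm:main}. An interval in which $D$ neurons are silent receives the weight $(1-\hat p)^{L-D}(-\hat p)^D$. The reason for these weights is that, under $(L-1)$-wise independence, an excess of intervals with no silent neuron forces a lack of intervals with one, an excess of intervals with two, and so on. These near misses are far more frequent than coincidences.

\section{Illustration: comparison with tests based on the count}\label{sec:illus}

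The number of trials needed by GAUE can be found up to constants. Put $M_G=(1+1/\mu)^L/L$.

\begin{prop}\label{prop:gaue}
Assume \ref{A2} and $M\ge L^4$. If $M/M_G\to0$, the probability that GAUE rejects tends to $0$ uniformly over $\cP_{L-1}$. If $M/M_G\to\infty$, it tends to $1$ uniformly over $\cR^+_{L-1}\cup\cR^-_{L-1}$.
\end{prop}

Samples with $M<L^4$ are too small for any test, by Theorem \ref{thm:main}. Hence, on the alternatives $\cF^\pm_{L-1}\cap\cR^\pm_{L-1}$, the number of trials used by GAUE can be divided by
\[
M_G/M_{L-1}=\big[(1+1/\mu)(e^\mu-1)\big]^L
\]
and by no more, up to a constant. An exponential part of this gain is out of reach of any calibration of the count.

\begin{cor}\label{cor:count}
Assume \ref{A2} and $M\pi_0\to0$; this is the case when $M\le CM_{L-1}$. Uniformly over $P\in\cP_{L-1}$, the sample contains no coincidence with probability tending to $1$. For any test that depends on the data only through the $M$ values of $X$, the rejection probabilities under $P$ and $P_0$ differ by $o(1)$. If the total count is calibrated by permuting the trials of each neuron, both one-sided p-values, with ties included, tend to $1$ in probability.
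\end{cor}

Table \ref{tab} evaluates the growth factors for rates and delays in the ranges considered by \citet{CL}.

\begin{table}[h]
\centering
\begin{tabular}{|cc|c|c|c|c|}
\hline
$\lambda$ & $\delta$ & GAUE & First coincidence & Best test for $R$ & Best test for $F$\\
(Hz) & (ms) & $1+1/\mu$ & $1/p$ & $[\gamma_-,\gamma_+]$ & $1/r$\\
\hline
8 & 10 & 13.50 & 13.01 & $[12.19,\,12.20]$ & 12.01\\
15 & 10 & 7.67 & 7.18 & $[6.35,\,6.38]$ & 6.18\\
20 & 10 & 6.00 & 5.52 & $[4.68,\,4.71]$ & 4.52\\
20 & 25 & 3.00 & 2.54 & $[1.68,\,1.74]$ & 1.54\\
\hline
\end{tabular}
\caption{\label{tab}Asymptotic growth factor per neuron of the number of trials, for alternatives in $\cP_{L-1}$. The entries are computed from the formulas above.}
\end{table}

\section{Conclusion}

For many Poisson trains of equal rate with $\lambda\delta<\log2$, a dependence invisible to all proper subgroups can nearly remove the coincidences, or multiply them by up to $1/(1-e^{-\lambda\delta})$ in the limit. In the worst case, every test needs exponentially many trials to detect a fixed relative change. For the probability of a coincidence, the optimal number is known up to a constant. It is exponentially smaller than what GAUE requires, and reaching it requires information beyond the counts.

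Some gaps remain. For $qL<k<L-1$, our bounds for an excess differ by a factor $L$, and we have no matching upper bound for a lack. For the count ratio, $\gamma_-$ and $\gamma_+$ agree only up to $O(\mu)$. We have not treated unequal rates or the critical value $\mu=\log2$. The laws we construct have stationary marginals, as the GAUE framework requires, but we do not impose joint stationarity. Finally, the results are asymptotic and give no numerical sample sizes for three or four neurons.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary estimates}

Throughout, $L$ is large. Under $P\in\cP_{L-1}$, a function of $L-1$ trains has the same expectation as under $P_0$. This has two consequences. First, expanding the products in \eqref{eq:G} gives, for every constant $a$ and every $w$ of polynomial growth,
\begin{equation}\label{eq:centre}
\E_PG[w]-\E_0G[w]=\E_PG[w-a]-\E_0G[w-a].
\end{equation}
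Second, for nonnegative functions $f,f_3,\dots,f_L$ of one train, the inequality $y_1y_2\le(y_1^2+y_2^2)/2$ gives
\begin{equation}\label{eq:dec}
\E_P\Big[f(N_1)f(N_2)\prod_{l\ge3}f_l(N_l)\Big]\le\E_0[f(N_1)^2]\prod_{l\ge3}\E_0f_l(N_l).
\end{equation}
Any two neurons may play the roles of $1$ and $2$.

A tilde on $\mu,p,q,r$ or $Z$ means that $\delta$ is replaced by $\delta+h$. Our grids always satisfy $h=O(1/L)$. Replacing $Z$ by $\tilde Z$ changes the expectation of a function of polynomial growth by $O(h)$. It therefore changes the $L$th power of a positive expectation by a bounded factor. For example, $\tilde p^L\asymp p^L$.

We also use
\[
Y[w]=\sum_{l=1}^L\ \sum_{x\in N_l}\ \prod_{i\ne l}w\big(N_i([x,x+\delta])\big).
\]
Under $P\in\cP_{L-1}$ there are almost surely no ties between trains. Sorting the coincidences by their first spike then gives $X=Y[\id]$ and $\one_{X\ge1}\le Y[\xi]$. Expectations of such sums are given by the Mecke formula \citep[Theorem 4.1]{LP}: for a Poisson process $N$ of rate $\lambda$ and measurable $\psi\ge0$,
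\[
\E\sum_{x\in N}\psi(x,N)=\lambda\int_0^T\E\,\psi(x,N\cup\{x\})\,dx .
\]

\begin{lem}\label{lem:overlap}
Let $v\ge0$ satisfy $|v(1)-v(0)|\ge c$ and $\E v(\tilde Z)^4\le C$, and put $s=\E v(\tilde Z)^2$. Then, with new constants,
\begin{equation}\label{eq:overlap}
\E_0\big[v(N_1(I_i))\,v(N_1(I_j))\big]\le s\,e^{-c|i-j|h},
\end{equation}
and, for $P\in\cP_{L-1}$,
\[
\E_P\Big(\sum_j\prod_lv(N_l(I_j))\Big)^2\le CJ(1+J/L)\,s^L .
\]
The same holds with $I_j'$ and $Z$ in place of $I_j$ and $\tilde Z$.
\end{lem}

\begin{proof}
Note that $s\asymp1$. Put $u=|i-j|h\le T$. The left side of \eqref{eq:overlap} equals
\[
s-\tfrac12\E_0\big[v(N_1(I_i))-v(N_1(I_j))\big]^2 .
\]
The set $I_j\setminus I_i$ has length at least $\min(u,\delta)\ge u\delta/T$. So with probability at least $\lambda e^{-\lambda T}u\delta/T$ the train consists of a single spike in this set, and the two counts are then $0$ and $1$. This proves \eqref{eq:overlap}. By \eqref{eq:dec}, the second moment is at most $C\sum_{i,j}(se^{-c|i-j|h})^{L-2}$, and summing the geometric series concludes.
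\end{proof}

\begin{lem}\label{lem:grid}
For every configuration, $G[\id]\ge X$ and $G[\xi]\ge\one_{X\ge1}$. For $J\ge L$ and $P\in\cP_{L-1}$,
\[
\E_P(G[\id]-X)\le C\,\frac LJ\,L\mu^L,\qquad
\E_P(G[\xi]-\one_{X\ge1})\le C\Big(\frac LJ+\frac1L\Big)Lp^L,
\]
where $C$ depends only on $\lambda,\delta,T$. Moreover, $\pi_0$ satisfies \eqref{eq:null}.
\end{lem}

\begin{proof}
We have $I_j'=I_j\cap I_{j+1}$, and the indices $j$ for which $I_j$ contains a given tuple are consecutive. Hence $G[\id]$ is the number of tuples contained in at least one $I_j$. These include all coincidences. A tuple in $I_j$ that is not a coincidence has one point in $Q_j$ and another in $Q_j+\delta$. Therefore
\[
G[\id]-X\le\sum_j\sum_{l\ne l'}N_l(Q_j)\,N_{l'}(Q_j+\delta)\prod_{i\ne l,l'}N_i(I_j).
\]
By \eqref{eq:dec}, the expectation is at most $CJL^2h^2\mu^L$, which is the first bound.

Write $G[\xi]=\sum_je_j$, where $e_{J-1}$ indicates that all neurons fire in $I_{J-1}$, and, for $j\le J-2$, $e_j$ indicates that all fire in $I_j$ but not all fire in $I'_j$. If $X\ge1$, then $e_j=1$ for the last $j$ such that all neurons fire in $I_j$. Thus
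\[
0\le G[\xi]-\one_{X\ge1}\le\one_{G[\xi]\ge1,\,X=0}+e_{J-1}+\sum_{i<j\le J-2}e_ie_j .
\]
The first term has expectation at most $CJL^2h^2p^L$, by the preceding argument with each count replaced by its image under $\xi$. The second has expectation at most $Cp^L$.

Suppose that $e_ie_j=1$ with $i<j\le J-2$, and put $u=(j-i)h$. Some neuron $l$ fires in $Q_i$ but not in $I_i'$, so it also fires in $I_j\setminus I_i$, a set of length at most $u$. Some neuron $l'$ fires in $Q_j$. Every neuron fires in both $I_i$ and $I_j$, an event of probability at most $\tilde pe^{-cu}$ for each of them, by \eqref{eq:overlap}. Separating the cases $l\ne l'$ and $l=l'$ and using \eqref{eq:dec}, we obtain
\[
\E_P[e_ie_j]\le Ch^2(L^2u+L)\,p^Le^{-cuL}.
\]
Since $h\sum_{d\ge1}(L^2dh+L)e^{-cdhL}\le C$ and $Jh\le T$, these terms sum to at most $Cp^L$. This proves the second bound.

Finally, for $J=L^2$,
\[
\E_0G[\xi]=J(\tilde p^L-p^L)+p^L\sim\lambda(T-\delta)qLp^{L-1}.
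\]
The second bound with $P=P_0$ transfers this equivalent to $\pi_0$.
\end{proof}

\subsection{Construction of the alternatives}

\begin{prop}\label{prop:constr}
Assume \ref{A2} and fix $\eta>0$. There is a constant $A\ge1$ such that, for $J=\lceil L/A\rceil$ and all large $L$, the following holds. For every $S\subset\{1,\dots,L\}$ with $|S|\ge L/4$, there is a function $g_S$ of $(N_l)_{l\in S}$ such that:
\begin{enumerate}
\item[(a)] for each $l\in S$, integrating $g_S$ over the Poisson law of $N_l$ gives zero;
\item[(b)] $-\tilde r\le g_S\le1$, where $\tilde r<1$;
\item[(c)] $\E_0[g_SX]\ge(1-\eta)m_0$ and $\E_0[g_S\one_{X\ge1}]\ge(1-\eta)\pi_0$;
\item[(d)] $\E_0g_S^2\le CLr^{|S|}$, where $C$ may depend on $\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $r_1\in(r,1)$ and an integer $\kappa\ge1$ such that $3\sum_{d\ge1}r_1^{\kappa d}\le r$. For any fixed $A$, we have $\tilde r\le r_1$ when $L$ is large. Let $D_j$ be the number of neurons of $S$ that are silent in $I_j$, and define
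\[
\cE_j=\{D_j=0\ \text{ and }\ D_i\ge\kappa|i-j|\text{ for all }i\}.
\]
Let $\mathsf E_{l,j}$ be the operator that resamples the restriction of $N_l$ to $I_j$ from its Poisson law and averages over the result. Set
\[
g_j=\prod_{l\in S}\big(\mathrm{Id}-\tilde q^{-1}\one_{N_l(I_j)=0}\,\mathsf E_{l,j}\big)\one_{\cE_j},\qquad g_S=\sum_jg_j .
\]

\paragraph{Proof of (a).} The factors in the product commute, and applying $\mathsf E_{l,j}$ after the factor of index $l$ gives zero. Hence $\mathsf E_{l,j}g_j=0$, which implies (a).

\paragraph{Proof of (b).} Let $\mathcal V$ be the set of neurons of $S$ silent in $I_j$. Since $\cE_j$ requires all neurons of $S$ to fire in $I_j$, only one term in the expansion of the product can be nonzero:
\begin{equation}\label{eq:gj}
g_j=(-1/\tilde q)^{D_j}\Big(\prod_{l\in\mathcal V}\mathsf E_{l,j}\Big)\one_{\cE_j}.
\end{equation}
Each resampled neuron must fire, so $0\le(-1)^{D_j}g_j\le\tilde r^{D_j}$. Resampling silent neurons only adds spikes, so it can only decrease the $D_i$. Consequently,
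\begin{equation}\label{eq:support}
g_j\ne0\quad\Longrightarrow\quad D_i\ge\kappa|i-j|\ \text{ for all }i.
\end{equation}
If at most one $g_j$ is nonzero, (b) follows at once. Otherwise, choose $j$ with $g_j\ne0$. By \eqref{eq:support}, $|g_i|\le\tilde r^{\kappa|i-j|}$ for $i\ne j$. Applying \eqref{eq:support} to another nonzero term gives $|g_j|\le\tilde r^\kappa$. Thus $|g_S|\le3\sum_{d\ge1}r_1^{\kappa d}\le r\le\tilde r$.

\paragraph{Proof of (c).} On $\cE_j$ we have $g_j=1$, and all other $g_i$ vanish by \eqref{eq:support}. Hence $g_S\ge1-2\cdot\one_{\mathcal B}$, where $\mathcal B$ is the complement of $\bigcup_j\cE_j$. Let $w$ be $\id$ or $\xi$, and let $\bar w=\E w(Z)$, which is $\mu$ or $p$. By \eqref{eq:null}, it suffices to make $\E_0[Y[w]\one_{\mathcal B}]$ an arbitrarily small multiple of $L\bar w^L$. In this paragraph, constants depend only on $\lambda,\delta,T$.

Apply the Mecke formula to the spike $x\in N_l$ in $Y[w]$. The values $x>T-\delta$ contribute at most
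\[
\lambda L\int_0^\delta\big(\E_0 w(N_1((0,y]))\big)^{L-1}dy\le C\bar w^L,
\]
since the inner expectation is $\lambda y$ or $1-e^{-\lambda y}$. For $\theta\in(0,1/2)$, the values $x\le T-\delta$ within distance $\theta h$ of a multiple of $h$ contribute at most $C\theta L\bar w^L$.

For any other $x$, say $x\in Q_j$, the integrand is $\bar w^{L-1}\hat P(\mathcal B)$, where $\hat P$ is the following law. The trains are independent, $N_l$ has an added spike at $x$, and each other train $N$ has density $w(N([x,x+\delta]))/\bar w$ with respect to the Poisson law. Under $\hat P$ we have $D_j=0$, because $[x,x+\delta]\subset I_j$.

For $i\ne j$, the set $[x,x+\delta]\setminus I_i$ has length at least $\min(\delta,\theta h|i-j|)\ge\theta h|i-j|\delta/T$. With $\hat P$-probability at least $c\theta h|i-j|$, a given train other than $N_l$ consists of a single spike in this set, and is then silent in $I_i$. For large $L$ we have $|S|-1\ge L/5$ and $h\ge(T-\delta)A/(2L)$. So $D_i$ dominates a binomial variable of mean at least $c_0\theta A|i-j|$. If $c_0\theta A\ge2\kappa$, Chernoff's bound gives
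\[
\hat P(D_i<\kappa|i-j|)\le e^{-c_0\theta A|i-j|/8}.
\]
Altogether,
\begin{equation}\label{eq:bad}
\E_0\big[Y[w]\one_{\mathcal B}\big]\le CL\bar w^L\Big(\frac1L+\theta+\sum_{d\ge1}e^{-c_0\theta Ad/8}\Big).
\end{equation}
Choosing $\theta$ small and then $A$ large proves (c).

\paragraph{Proof of (d).} We have $|g_S|\le\sum_j\prod_{l\in S}v(N_l(I_j))$, with $v(0)=\tilde r$ and $v(n)=1$ for $n\ge1$. Here $\E v(\tilde Z)^2=\tilde p+\tilde q\tilde r^2=\tilde r$. Lemma \ref{lem:overlap}, applied to the $|S|$ independent trains of $S$, gives $\E_0g_S^2\le CL\tilde r^{|S|}\le CLr^{|S|}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:range}}

\paragraph{The case $\mu<\log2$.} Take $S=\{1,\dots,L\}$ in Proposition \ref{prop:constr}. By (a) and (b), $1-g_S$ and $1+g_S/\tilde r$ are densities of laws in $\cP_{L-1}$. By (c), both ratios are at most $\eta$ for the first law and at least $1+(1-\eta)/\tilde r$ for the second. Since $\eta$ is arbitrary and $1+1/\tilde r\to1/p$, it remains to bound the suprema from above.

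A coincidence of all the neurons contains one of the first $L-1$, which are independent. By \eqref{eq:null}, $F(P)\le(1+o(1))/p$.

For $R$, fix $y\in(0,p/\mu)$. Put $f(0)=0$ and $f(n)=ne^{t(y-1/n)}$ for $n\ge1$. The derivative of $\E f(Z)$ at $t=0$ is $y\mu-p<0$, so we may fix $t>0$ with $\E f(Z)<\mu$. For nonnegative integers $n_1,\dots,n_{L-1}$,
\[
\prod_in_i\le\frac1{y(L-1)}\sum_j\prod_{i\ne j}n_i+\prod_if(n_i).
\]
Indeed, when all $n_i$ are positive, the first term suffices if $\sum_i1/n_i\ge y(L-1)$, and the second suffices otherwise.

Insert this inequality in $X=Y[\id]$. The first term gives a sum of functions of $L-1$ trains, whose expectation is
\[
\frac{\lambda L}{y}\int_0^T\big(\lambda\min(\delta,T-x)\big)^{L-2}dx\sim\frac{m_0}{y\mu}.
\]
The second gives $Y[f]$. In each of its products, bound two factors as in \eqref{eq:dec} and apply the Mecke formula. As $f$ is increasing, this yields $\E_PY[f]\le CL(\E f(Z))^{L}=o(m_0)$. Letting $y\uparrow p/\mu$ gives $\limsup_L\sup_PR(P)\le1/p$.

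\paragraph{The case $\mu>\log2$.} Take $J=L^2$ and let $w$ be $\id$ or $\xi$. By \eqref{eq:centre} with $a=1$ and by \eqref{eq:dec},
\[
|\E_PG[w]-\E_0G[w]|\le CJ\big(\E|w(Z)-1|\big)^L .
\]
Since $q<1/2$, we have $\E|Z-1|=\mu-1+2q<\mu$ and $\E|\xi(Z)-1|=q<p$. The right side is therefore $o(m_0)$ or $o(\pi_0)$ respectively, and Lemma \ref{lem:grid} concludes. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Write $B_k=\mathbb P(\mathrm{Bin}(L,q)>k)$.

\paragraph{Proof of 1.} Suppose that $P$ has density $1\pm g$ with respect to $P_0$. By the Cauchy--Schwarz inequality, a test with errors at most $\alpha$ and $\beta$ satisfies
\[
1-\alpha-\beta\le d_{\rm TV}(P^{\otimes M},P_0^{\otimes M})\le\tfrac12\big((1+\E_0g^2)^M-1\big)^{1/2}.
\]
It follows that
\begin{equation}\label{eq:twopoint}
M\ge c/\E_0g^2 .
\end{equation}
Let $k'=\max(k,L/4)$. Since $q>1/2$, we have $B_{k'}\ge B_k/2$ for large $L$. Apply Proposition \ref{prop:constr} with $\eta=1-\varepsilon$, and set
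\[
g=\frac1\Sigma\sum_{|S|>k'}r^{-|S|}g_S,\qquad \Sigma=\sum_{|S|>k'}r^{-|S|}=p^{-L}B_{k'} .
\]
By (b), $|g|\le1$. Any set of $k$ neurons omits a member of each $S$ in the sum, so by (a) the densities $1\pm g$ define laws in $\cP_k$. By (c), these laws lie in $\cF_k^\pm\cap\cR_k^\pm$. By (a) again, the $g_S$ are orthogonal under $P_0$. Hence (d) gives
\[
\E_0g^2\le\frac{CL}{\Sigma^2}\sum_{|S|>k'}r^{-|S|}=\frac{CL}{\Sigma}\le\frac C{M_k},
\]
and \eqref{eq:twopoint} concludes.

\paragraph{Proof of 2 for $k\le qL$.} Here $B_k\ge c$, so $M_k\asymp1/\pi_0$. The number of trials with $X\ge1$ has law $\mathrm{Bin}(M,F(P)\pi_0)$. Reject when it differs from $M\pi_0$ by more than $\varepsilon M\pi_0/2$. Since $F/(F-1)^2$ is bounded on the alternatives, Chebyshev's inequality bounds both errors by $C/(M\pi_0)$.

\paragraph{Proof of 2 for $k=L-1$.} Consider the test of Definition \ref{def:test}. By Chebyshev's inequality, $|\hat\lambda-\lambda|\le L^{-5/4}$ with probability $1-O(L^{-1/2})$. Condition on first trials for which this holds. Then $\hat\pi\sim\pi_0$ and $|\E_0U|\le2J(C/L)^L=o(\pi_0)$. By \eqref{eq:centre} and Lemma \ref{lem:grid}, if $\nu$ is large enough then, for every $P\in\cP_{L-1}$,
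\[
|\E_PU-(F(P)-1)\pi_0|\le\varepsilon\pi_0/4 .
\]
Apply Lemma \ref{lem:overlap} to each of the two sums in $U$, with $v=|\xi-\hat p|$. We have $v(1)-v(0)=1-2\hat p\ge c$ and $s=pq+O(1/L)$, so $\E_PU^2\le CL(pq)^L$. Therefore
\[
P\big(|\bar U-\E_PU|>\varepsilon\pi_0/8\big)\le\frac{CL(pq)^L}{(M-L^3)\pi_0^2}\le\frac{CM_{L-1}}{M-L^3}.
\]
Outside this event, $|\bar U|\le3\varepsilon\pi_0/8$ under $P_0$ and $|\bar U|\ge5\varepsilon\pi_0/8$ under the alternatives, so the decision is correct. Since $L^3=o(M_{L-1})$, a large constant multiple of $M_{L-1}$ trials suffices.

\paragraph{Proof of 3.} Take $J=\nu L$, with $\nu$ so large that $\E_0G[\xi]\le(1+\varepsilon/2)\pi_0$. For each interval $I$ in \eqref{eq:G}, let $p_I\in\{p,\tilde p\}$ be the probability of firing in $I$, and expand
\[
\prod_l\xi(N_l(I))=\sum_Sp_I^{L-|S|}\prod_{l\in S}\big(\xi(N_l(I))-p_I\big).
\]
Let $U$ be obtained from $G[\xi]$ by keeping only the terms with $|S|>k$. Then $\E_0U=0$. For $P\in\cF_k^+$, the inequality $G[\xi]\ge\one_{X\ge1}$ gives
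\[
\E_PU=\E_PG[\xi]-\E_0G[\xi]\ge\Delta:=\varepsilon\pi_0/2 .
\]
For large $L$ we have $p_I<1/2$, so $|\xi-p_I|\le q$. The contribution of one interval to $U$ is thus at most $CB_k$ in absolute value. By orthogonality, its second moment under $P_0$ is
\[
\sum_{|S|>k}p_I^{2L-|S|}(1-p_I)^{|S|}\le Cp^LB_k .
\]
Hence $|U|\le b:=CLB_k$ and $\E_0U^2\le CL^2p^LB_k\le C_1b\Delta$ for some $C_1\ge1$.

Set $V=U+U^2/(4C_1b)$, so that $|V|\le2|U|$. Under $P_0$, we have $\E_0V\le\Delta/4$ and $\E_0V^2\le4C_1b\Delta$. Under $P\in\cF_k^+$, we have $\E_PV\ge\Delta$ and
\[
\E_PV^2\le4\E_PU^2\le16C_1b\,\E_PV .
\]
Reject when the average of $V$ exceeds $\Delta/2$. Chebyshev's inequality bounds both errors by $Cb/(M\Delta)$, and $b/\Delta\asymp LM_k$. \qed

\subsection{Proof of Theorem \ref{thm:mean}}

\paragraph{Lower bound.} Fix $\eta\in(0,1-\varepsilon)$ and put $\tau=e^{(\ell_--\eta)L}$. Repeat the construction of Proposition \ref{prop:constr} with $S=\{1,\dots,L\}$, adding to $\cE_j$ the requirement $\prod_lN_l(I_j)\ge\tau$. The proofs of (a) and (b) are unchanged.

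For $w=\id$, the $L-1$ counts $N_i([x,x+\delta])$, $i\ne l$, are independent copies of $1+Z$ under $\hat P$. By the law of large numbers, the new requirement fails with $\hat P$-probability $o(1)$, uniformly in $l$ and $x$. This adds $o(1)$ inside the bracket in \eqref{eq:bad}, so we may still arrange $\E_0[g_SX]\ge(1-\eta)m_0$. The densities $1\pm g_S$ therefore define laws in $\cR_{L-1}^\pm$.

Now $\one_{\cE_j}\le\tau^{-1/2}\prod_l\sqrt{N_l(I_j)}$. By \eqref{eq:gj}, $|g_j|\le\tau^{-1/2}\prod_lv(N_l(I_j))$, where $v(n)=\sqrt n$ for $n\ge1$ and $v(0)=\tilde q^{-1}\E\sqrt{\tilde Z}$. Since $\E v(\tilde Z)^2=\mu+e^\mu(\E\sqrt Z)^2+O(1/L)$, Minkowski's inequality gives
\[
\E_0g_S^2\le CL^2e^{\eta L}\gamma_-^{-L}.
\]
Apply \eqref{eq:twopoint} and let $\eta\downarrow0$.

\paragraph{Upper bound.} We truncate the count smoothly and then centre it. For a function $\phi$ on the nonnegative integers with $\phi(0)=0$, define
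\[
\mathsf K\phi=\phi+\frac{q^{-1/2}-1}{p}\,\E[\phi(Z)]\,\xi .
\]
The operator $\mathsf K$ preserves nonnegativity. Expanding the square shows that
\begin{equation}\label{eq:K}
\E\,\mathsf K\phi(Z)=q^{-1/2}\E\phi(Z),\qquad
\E\big|\mathsf K\phi(Z)-\E\,\mathsf K\phi(Z)\big|^2=\E|\phi(Z)|^2 .
\end{equation}
For complex $z$, put $\phi_z(0)=0$ and $\phi_z(n)=(n-\zeta)^z$ for $n\ge1$; note that $\zeta<1$. The choice of $\zeta$ gives $\E\phi_1(Z)=\mu\sqrt q$ and $\mathsf K\phi_1=\id$.

Fix $\eta>0$, and put $\tau=e^{(\ell_++\eta)L}$ and $J=L^2$. For $u=\prod_l\phi_1(n_l)$, let $H(n_1,\dots,n_L)$ be obtained by applying $\mathsf K$ in each coordinate to $u/(1+u/\tau)$. For $0<\theta\le1$ we have $0\le u-u/(1+u/\tau)\le\tau^{-\theta}u^{1+\theta}$, and so
\[
0\le\prod_ln_l-H\le\tau^{-\theta}\prod_l\mathsf K\phi_{1+\theta}(n_l).
\]
By \eqref{eq:K}, $\E\,\mathsf K\phi_{1+\theta}(Z)=\mu(1+\theta\ell_++O(\theta^2))$. Fix $\theta$ so small that this is less than $\mu e^{\theta(\ell_++\eta)}$. Define $\Gamma$ as in \eqref{eq:G}, with $H$ evaluated at the $L$ counts in place of each product. By \eqref{eq:dec} and Lemma \ref{lem:grid},
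\begin{equation}\label{eq:bias}
\sup_{P\in\cP_{L-1}}\E_P|\Gamma-X|=o(m_0).
\end{equation}

The Fourier transform $\int_{\mathbb R}e^{ity}\,dt/\cosh(\pi t)=1/\cosh(y/2)$, taken at $y=\log(u/\tau)$, gives
\[
\frac u{1+u/\tau}=\int_{\mathbb R}\frac{\tau^{1/2-it}u^{1/2+it}}{2\cosh(\pi t)}\,dt,
\qquad\text{hence}\qquad
\Gamma=\int_{\mathbb R}\frac{\tau^{1/2-it}\,G[\mathsf K\phi_{1/2+it}]}{2\cosh(\pi t)}\,dt .
\]
Let $U$ be the last integral with $\mathsf K\phi_{1/2+it}$ replaced by $w_t=\mathsf K\phi_{1/2+it}-\E\,\mathsf K\phi_{1/2+it}(Z)$. It is real, by conjugate symmetry. Uniformly in $t$,
\[
|w_t(n)|\le C(1+\sqrt n),\qquad \E w_t(Z)=0,\qquad \E|w_t(Z)|^2=\mu\sqrt q,
\]
the last identity being \eqref{eq:K}. In particular, $|\E_0U|\le CJ\sqrt\tau(Ch)^L=o(m_0)$. By \eqref{eq:centre} and \eqref{eq:bias},
\[
\E_PU=(R(P)-1)m_0+o(m_0)
\]
uniformly over $\cP_{L-1}$. Minkowski's inequality and \eqref{eq:dec} give $\E_PU^2\le CJ^2\tau(\mu\sqrt q)^L$.

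Reject when the average of $U$ exceeds $\varepsilon m_0/2$ in absolute value. By Chebyshev's inequality, both errors are at most $CL^2e^{\eta L}\gamma_+^L/M$. Letting $\eta\downarrow0$ proves the upper bound.

\paragraph{The constants.} Apply Jensen's inequality under the law of $Z$ weighted by $\phi_1$. Together with \eqref{eq:K}, it gives
\[
e^{\ell_+}\le\frac{\E\phi_1(Z)^2}{\E\phi_1(Z)}=\frac{\Var Z}{\mu\sqrt q}=q^{-1/2},
\]
so $\gamma_+\le1/\mu$. As $\mu\to0$, the following hold with errors $O(\mu^2)$:
\[
\ell_-=\mu\log2,\qquad \E\sqrt Z=\mu,\qquad \zeta=\mu/2,\qquad \ell_+=\mu(\log2-1/2).
\]
Substitution gives the expansion of $\gamma_\pm$. \qed

\subsection{Proofs of Proposition \ref{prop:gaue} and Corollary \ref{cor:count}}

\paragraph{Proof of Proposition \ref{prop:gaue}.} Take $J=L$. Since $X\le\sum_j\prod_lN_l(I_j)$, Lemma \ref{lem:overlap} gives
\begin{equation}\label{eq:X2}
\sup_{P\in\cP_{L-1}}\E_PX^2\le CL(\mu+\mu^2)^L .
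\end{equation}
Theorem 3.1 and Proposition 3.1 of \citet{CL} state, for equal rates, that
\[
\Var_0X=\sum_{k=0}^{L-1}\binom Lk\mu^{L+k}\Big(\frac T\delta f_{L,k}-h_{L,k}\Big),\qquad
f_{L,k}=\frac{k(k+1)+L(L+1)}{L-k+1},
\]
where their coefficient $h_{L,k}$ can be rewritten as
\[
h_{L,k}=2f_{L,k}-\frac{(L-k)(k^2+L^2)+4L^2-2kL+5L-k+2}{(L-k+1)(L-k+2)}\le2f_{L,k}.
\]
Since $T>2\delta$,
\[
\Var_0X\ge cL\mu^L\sum_{k=0}^{L-1}\binom{L+1}{k}\mu^k\ge cL(\mu+\mu^2)^L .
\]
Together with \eqref{eq:X2}, this shows that $\Var_0X\asymp M_Gm_0^2$.

Since $M\ge L^4$, Chebyshev's inequality and a union bound give $\max_l|\hat\lambda_l-\lambda|\le L^{-5/4}$ with probability tending to $1$. On this event, every monomial of degree less than $2L$ in the $\hat\lambda_l$ is $1+O(L^{-1/4})$ times its value at $\lambda$. Hence $\hat m_0\sim m_0$ and $\hat v\sim\Var_0X$. The term subtracted in $\hat\sigma^2$ is $O(Lm_0^2)=o(\Var_0X)$. So the statistic in \eqref{eq:gaue} lies between two constant multiples of
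\[
\sqrt{M/M_G}\ \big|\bar m/m_0-1+o(1)\big| .
\]
By Theorem \ref{thm:range} and Markov's inequality, $\bar m/m_0$ is bounded in probability, uniformly over $\cP_{L-1}$. This proves the first claim. By \eqref{eq:X2}, $\bar m/m_0$ has mean $R(P)$ and variance at most $CM_G/M$. This proves the second. \qed

\paragraph{Proof of Corollary \ref{cor:count}.} By Theorem \ref{thm:range}, the sample contains a coincidence with probability at most $CM\pi_0$. So the vector of counts is zero with probability tending to $1$ under both $P$ and $P_0$, which gives the first two claims.

After any fixed permutations of the trials, one per neuron, each new trial has law $P$ if all its trains come from the same original trial, and law $P_0$ otherwise. The expected proportion of permutations producing a coincidence is thus at most $CM\pi_0$. With probability tending to $1$, the observed total count and all but a vanishing proportion of the permuted total counts equal zero. \qed

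\begin{thebibliography}{99}

\bibitem[Albert et~al.(2015)]{Albert}
Albert, M., Bouret, Y., Fromont, M. and Reynaud-Bouret, P. (2015). Bootstrap and permutation tests of independence for point processes. \emph{Annals of Statistics} 43. arXiv:1406.1643.

\bibitem[Benjamini et~al.(2012)]{BGP}
Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

\bibitem[Berend et~al.(2024)]{Berend}
Berend, D., Ernst, P.~A., Kontorovich, A. and Kumar, R. (2024). Exact expressions for the maximal probability that all $k$-wise independent bits are 1. arXiv:2407.18688.

\bibitem[Chevallier and Lalo\"e(2014)]{CL}
Chevallier, J. and Lalo\"e, T. (2014). Detection of dependence patterns with delay. arXiv:1406.0476.

\bibitem[Good and Toulmin(1956)]{GT}
Good, I.~J. and Toulmin, G.~H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.

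\bibitem[Gr\"un et~al.(1999)]{Grun1999}
Gr\"un, S., Diesmann, M., Grammont, F., Riehle, A. and Aertsen, A. (1999). Detecting unitary events without discretization of time. \emph{Journal of Neuroscience Methods} 94, 67--79.

\bibitem[Gr\"un et~al.(2002)]{Grun2002}
Gr\"un, S., Diesmann, M. and Aertsen, A. (2002). Unitary events in multiple single-neuron spiking activity: I. Detection and significance. \emph{Neural Computation} 14, 43--80.

\bibitem[Lancaster(1969)]{Lancaster}
Lancaster, H.~O. (1969). \emph{The Chi-squared Distribution}. Wiley.

\bibitem[Last and Penrose(2017)]{LP}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[O'Donnell and Zhao(2018)]{OZ}
O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.

\bibitem[Peled et~al.(2008)]{Peled}
Peled, R., Yadin, A. and Yehudayoff, A. (2008). The maximal probability that $k$-wise independent bits are all 1. arXiv:0801.0059.

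\bibitem[Tchouanti et~al.(2024)]{Tchouanti}
Tchouanti, J., L\"ocherbach, E., Reynaud-Bouret, P. and Tanr\'e, E. (2024). Separation rates for the detection of synchronization of interacting point processes in a mean field frame. Application to neuroscience. arXiv:2402.01919.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Tuleau-Malot et~al.(2014)]{MTGAUE}
Tuleau-Malot, C., Rouis, A., Grammont, F. and Reynaud-Bouret, P. (2014). Multiple tests based on a Gaussian approximation of the Unitary Events method with delayed coincidence count. \emph{Neural Computation} 26, 1408--1454.

\end{thebibliography}

\end{document}
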